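# The Dual Gap Function and Dimension-Free Error Bound Exponents for Polynomial Variational Inequalities with a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities whose map is polynomial of degree at most $d\ge 2$ and whose feasible set is given by convex polynomial inequalities of degree at most $d$ with a Slater point. No monotonicity is assumed, only that the dual gap function has a feasible zero $\bar x$. We prove that on bounded sets this function gives a Hölder error bound for the solution set whose exponent does not depend on the number of variables. The exponent depends only on $d$ and on the number $m$ of constraints that are active at $\bar x$ with zero multiplier. If $\bar x$ is an isolated solution, we obtain the exponent $1/((d+2)d^m)$, which is best possible for every $m$ and every even $d$. If $m=0$, the best exponent near $\bar x$ is $1/(d+1)$ for odd $d$ and $1/(d+2)$ for even $d$. The Auslender gap function and the natural residual admit no dimension-free exponent, even for pseudomonotone problems with a unique interior solution. For the minimization of a possibly nonconvex polynomial of degree $q$ over a polyhedron, a feasible zero of the dual gap function yields a global error bound for the set of global minimizers, with sharp exponent $1/q$.

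*Keywords:* Variational inequalities, dual gap function, error bounds, Minty solutions, polynomial optimization.

*Mathematics Subject Classification:* 90C33, 90C26, 14P10.

## 1. Introduction and Motivation

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f\colon\mathbb R^n\to\mathbb R^n$ be continuous. A solution of the variational inequality $VI(f,C)$ is a point $x\in C$ with

$$\langle f(x),y-x\rangle\ge 0,\quad\forall y\in C.$$

We write $S$ for the set of solutions. Two classical measures of the quality of a feasible point are the Auslender gap function and the dual gap function [8, 22],

$$\theta(x)=\sup_{y\in C}\langle f(x),x-y\rangle,\qquad g_D(x)=\sup_{y\in C}\langle f(y),x-y\rangle .$$

The function $g_D$ is convex, nonnegative on $C$, and possibly infinite. Its zeros in $C$ are the *Minty solutions*. They belong to $S$, and they exhaust $S$ when $f$ is monotone or pseudomonotone. The existence of a Minty solution is a standard substitute for monotonicity; see [2] and the references there. We are interested in error bounds of the form

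$$\operatorname{dist}(x,S)\le\kappa\, g_D(x)^\gamma . \tag{1}$$

Marcotte and Zhu [16] related the case $\gamma=1$ to weak sharpness. For strongly monotone maps on compact sets, Aussel, Dutta and Xu [3] obtained $\gamma=1/4$, and $\gamma=1/2$ for Lipschitz maps. They weighed the convexity of $g_D$ against the difficulty of computing it, and left the comparison with bounds based on $\theta$ unresolved. They also observed that, when $x^3$ is minimized over $[-1,1]$, the dual gap function rejects the spurious stationary point, and they asked how far this selection extends. Behind these remarks lies a basic question: does the convexity of $g_D$ give error bounds that the other gap functions cannot give?

We answer this for polynomial problems. Here Hölder error bounds exist by the Łojasiewicz inequality; see Luo and Pang [15]. Explicit exponents were found by Li, Mordukhovich and Pham [14] for polynomial systems and complementarity problems, by Li, Mordukhovich, Nghia and Pham [13] for suprema of polynomial families, and by Dinh and Pham [7] for regularized gap functions. These exponents decrease exponentially with $n$, which is unavoidable for general polynomials [11]. For convex quadratic systems and linear matrix inequalities, Wang and Pang [21] and Sturm [20] replaced the dimension by a measure of degeneracy. We show that the dual gap function permits the same replacement for nonmonotone problems of any degree.

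Let $f$ be polynomial and let $C$ be defined by convex polynomial inequalities with a Slater point, all degrees being at most $d\ge2$. Let $\bar x$ be a Minty solution at which $m$ active constraints have zero multiplier. We prove (1) with the following exponents.

| Additional assumption | Region | $1/\gamma$ |
|---|---|---|
| none | bounded subsets of $C$ | less than $2(d+2)d^{m+1}$ |
| none | near $\bar x$ | less than $3(d+2)d^{m}$ |
| $\bar x$ isolated in $S$ | bounded subsets of $C$ | $(d+2)d^m$ |
| $m=0$ | near $\bar x$ | the least even integer greater than $d$ |

The third line is sharp for all $m$ and all even $d$, and the fourth for all $d$. The constant $\kappa$ depends on the problem and is not estimated. In contrast, the best exponent for $\theta$ can be smaller than $2^{-n}$ when $d=5$, $m=0$ and $f$ is pseudomonotone.

The reason for the difference is geometric. Small Łojasiewicz exponents come from curves along which polynomials nearly cancel. If $g_D$ is small on such a curve, it is also small on the convex hull of the curve, where such cancellation cannot persist. This forces the relevant polynomials to vanish identically on an affine subspace close to the curve, and in that subspace we find exact solutions. The idea that convexity reduces orders of contact along curves to weights on linear coordinates appears in the work of Schulz [19], McNeal [17] and Boas and Straube [4] on convex hypersurfaces.

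Section 2 develops this idea for the level sets of $g_D$. Section 3 contains the error bounds, a version for the semidefinite cone, and the examples proving sharpness. Section 4 treats nonconvex optimization and makes the selection property quantitative. Section 5 records what remains open.

## 2. Level sets of the dual gap function

In this section $f$ is a polynomial map of degree at most $d$, the set $C$ is closed, convex and semialgebraic, and the origin is a Minty solution. For $r\in\mathbb R^n$ we put $f_r(y)=\langle f(y),r\rangle$. Statements involving $t$ refer to all sufficiently small $t>0$, and $M$ denotes positive constants independent of $t$. Comparing $y$ with its projection onto $C$ gives

$$\langle f(y),z-y\rangle\le g_D(z)+M\operatorname{dist}(y,C) \tag{2}$$

for all $y,z$ in a fixed bounded set.

By an *arc* we mean a bounded semialgebraic map $t\mapsto x(t)\in C$, defined for small $t>0$, such that $g_D(x(t))=t$. We use the curve selection lemma and the fact that a semialgebraic function of one variable has a convergent Puiseux expansion at $0^+$; see [5].

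**Lemma 2.1.** *Let $Z\subset C$ be a semialgebraic set containing all Minty solutions, and let $\gamma>0$ be rational. If $\operatorname{dist}(x(t),Z)=O(t^\gamma)$ for every arc, then on each bounded subset of $C$ we have $\operatorname{dist}(x,Z)\le\kappa g_D(x)^\gamma$ for some $\kappa$. If the hypothesis holds for the arcs tending to $0$, then the bound holds near $0$.*

*Proof.* If the bound fails, the semialgebraic set

$$\{(x,s): x\in C,\ s>0,\ g_D(x)^\gamma<s\operatorname{dist}(x,Z)\}$$

has a point $(x_0,0)$ in its closure, with $x_0=0$ in the local case. Select a semialgebraic curve in this set tending to $(x_0,0)$. Along it $g_D$ tends to zero, and it is positive because $x\notin Z$. Hence $g_D$ is eventually continuous and strictly monotone along the curve, and can be taken as the parameter. We obtain an arc with $t^{-\gamma}\operatorname{dist}(x(t),Z)\to\infty$, a contradiction. $\square$

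Fix an arc. Its coordinates span a finite-dimensional space of Puiseux series. By Gaussian elimination this space has a basis whose members have distinct leading exponents. Therefore

$$x(t)=\sum_{i=1}^k\xi_i(t)\,b_i,\qquad \xi_i(t)=t^{\alpha_i}(1+o(1)),\qquad 0\le\alpha_1<\dots<\alpha_k,$$

with linearly independent vectors $b_i$. For $\tau>0$ put

$$A_\tau=\operatorname{span}\{b_i:\alpha_i<\tau\}.$$

Since the exponents are distinct,

$$\langle w,x(t)\rangle=O(t^\tau)\ \Longrightarrow\ w\perp A_\tau. \tag{3}$$

The *weight* $\omega(P)$ of a polynomial $P$ is the least value of $\sum_i\alpha_i\nu_i$ over the monomials $u^\nu$ occurring in $P(\sum_i u_ib_i)$. It is $+\infty$ if no monomial occurs.

Let $\Sigma=\{\sigma\in\mathbb R^k_+:\sum_l\sigma_l\le1\}$ and define

$$z_t(\sigma)=\sum_{l=1}^k\sigma_l\,x(2^{1-l}t),\qquad\Delta_t=z_t(\Sigma).$$

The simplex $\Delta_t\subset C$ has $0$ and $x(t)=z_t(e_1)$ among its vertices. By the convexity of $g_D$ and the definition of $A_\tau$,

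$$g_D(z)\le t\quad\text{and}\quad\operatorname{dist}(z,A_\tau)\le Mt^\tau,\qquad\forall z\in\Delta_t. \tag{4}$$

Moreover,

$$z_t(\sigma)=\sum_i t^{\alpha_i}(V_t\sigma)_i\,b_i,\qquad V_t\to V=\big(2^{(1-l)\alpha_i}\big)_{i,l}. \tag{5}$$

The limit $V$ is a Vandermonde matrix with distinct nodes $2^{-\alpha_i}$, so it is invertible.

**Lemma 2.2.** *Let $P$ be a polynomial.*

(i) *If $\omega(P)<\infty$, then $t^{-\omega(P)}P(z_t(\sigma))$ converges coefficientwise to a nonzero polynomial $\hat P(\sigma)$.*

(ii) *If $P(z_t(\sigma))=O(t^\beta)$ for each $\sigma$ in a nonempty open set, then $\omega(P)\ge\beta$.*

(iii) *If $\deg P\le q$ and $\omega(P)\ge q\tau>0$, then $P$ vanishes on $A_\tau$.*

*Proof.* Let $P_0(u)$ be the sum of the terms of least weight in $P(\sum_i u_ib_i)$. By (5), assertion (i) holds with $\hat P(\sigma)=P_0(V\sigma)$. For (ii), choose $\sigma$ in the open set with $\hat P(\sigma)\ne0$. For (iii), a monomial of degree at most $q$ in the variables with $\alpha_i<\tau$ has weight less than $q\tau$, so no such monomial occurs. $\square$

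Thus polynomials of large weight vanish on $A_\tau$. Polynomials of small weight that are nearly nonnegative on $\Delta_t$ can be made positive there.

**Lemma 2.3.** *Let $0<\rho\le\tau$. Let $\mathcal Q$ be a finite, possibly empty, family of polynomials of degree at most $d$, each satisfying*

$$P\ge-Mt^\tau\ \text{ on }\Delta_t,\qquad\omega(P)+d\rho\le\tau .$$

*Then there are points $a_t\in A_\tau$ with $\|a_t-x(t)\|=O(t^\rho)$ and $P(a_t)>0$ for all $P\in\mathcal Q$.*

*Proof.* Put $\delta=Rt^\rho$, with $R$ to be chosen, and

$$Q_P(\sigma)=P\big(z_t(e_1+\delta(\sigma-e_1))\big).$$

Let $\|\cdot\|_\Sigma$ be the maximum norm on $\Sigma$. The constants $\eta_1,\eta_2,\eta_3>0$ below do not depend on $t$ or $R$. Expand $P\circ z_t$ in powers of $\sigma-e_1$. Equivalence of norms and Lemma 2.2(i) give

$$\|Q_P\|_\Sigma\ge\eta_1\delta^d\|P\circ z_t\|_\Sigma\ge\eta_2R^dt^\tau .$$

A product of $|\mathcal Q|$ polynomials of degree at most $d$ and norm one is nonzero. By compactness its norm is at least some $\eta_3>0$. At a point where that norm is attained, every factor has absolute value at least $\eta_3$.

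Applying this to the normalized $Q_P$, we find $z\in\Delta_t$ with $\|z-x(t)\|=O(\delta)$ and

$$|P(z)|\ge\eta_2\eta_3R^dt^\tau,\qquad\forall P\in\mathcal Q.$$

For large $R$ the assumed lower bound forces $P(z)>0$. Let $a_t$ be the projection of $z$ onto $A_\tau$. By (4), $|P(a_t)-P(z)|\le Mt^\tau$ with $M$ independent of $R$. Hence $P(a_t)>0$ when $R$ is large enough. $\square$

So far we have used only that $g_D$ is convex and semialgebraic. The next result uses its particular form.

**Proposition 2.4.** (i) *We have $\omega(f_{b_i})\ge1-\alpha_i$. Consequently $f_{b_i}$ vanishes on $A_\tau$ whenever $\alpha_i\le1-d\tau$, and $\langle f(a),a\rangle=0$ on $A_\tau$ whenever $\tau\le1/(d+1)$.*

(ii) *Let $0<\tau\le1/2$, and let $a\in A_\tau$ satisfy $f_{b_i}(a)=0$ for all $i$ with $\alpha_i<2\tau$. If $\operatorname{dist}(a+sr,C)=O(s^2)$ as $s\to0$ from both sides, then $f_r(a)=0$.*

*Proof.* (i) Fix $\sigma$ in the interior of $\Sigma$ and put $y=z_t(\sigma)$. By (5) there is $\eta>0$ such that both points $y\pm\eta t^{\alpha_i}b_i$ lie in $\Delta_t$. Testing their dual gaps with $y$ gives $\eta t^{\alpha_i}|f_{b_i}(y)|\le t$. Now apply Lemma 2.2(ii) and (iii).

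(ii) The hypothesis gives $\langle f(a),a\rangle=0$ and $\langle f(a),x(t)\rangle=O(t^{2\tau})$. Put $w=f'(a)r$, where $f'$ is the Jacobian. Inequality (2) with $y=a+sr$ yields, for bounded $z$ and small $s$,

$$\langle f(a),z\rangle+s\big(\langle w,z\rangle-\langle w,a\rangle-f_r(a)\big)\le g_D(z)+Ms^2 .$$

Taking $z=0$ and both signs of $s$ gives $f_r(a)=-\langle w,a\rangle$. Taking next $z=x(t)$ and $s=\pm t^\tau$ gives $\langle w,x(t)\rangle=O(t^\tau)$. By (3), $w\perp A_\tau$. Thus $\langle w,a\rangle=0$ and $f_r(a)=0$. $\square$

## 3. Error bounds

We work under the following assumption.

**(H)** *The map $f$ is polynomial of degree at most $d$, where $d\ge2$, and*

$$C=\{x:c_j(x)\le0,\ j=1,\dots,p\},$$

*where the $c_j$ are convex polynomials of degree at most $d$ that are all negative at some common point.*

The case $p=0$ is allowed. The Slater condition can always be arranged by passing to the affine hull of $C$, projecting $f$ onto its direction space, and deleting the constraints that vanish identically there. This changes neither $S$ nor the values of $g_D$ on $C$, so all polyhedra are covered. Moving towards a Slater point shows that, on bounded sets,

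$$\operatorname{dist}(y,C)\le M\max\{0,c_1(y),\dots,c_p(y)\}. \tag{6}$$

Let $\bar x$ be a Minty solution and $I$ the set of constraints active at $\bar x$. Since $\bar x\in S$, there are multipliers $\lambda_j\ge0$ with

$$f(\bar x)+\sum_{j\in I}\lambda_j\nabla c_j(\bar x)=0.$$

Fix any such multipliers and put

$$I_+=\{j\in I:\lambda_j>0\},\qquad I_0=I\setminus I_+,\qquad m=|I_0|.$$

The case $m=0$ is strict complementarity. In the proofs we translate $\bar x$ to $0$ and use the polyhedral cone

$$T=\{r:\langle\nabla c_j(0),r\rangle\le0,\ j\in I\},$$

which contains $C$. For a fixed arc we also define

$$N=\Big\{j\in I_0:\omega(c_j)<\frac d{d+2}\Big\},\qquad L=\{r:\langle\nabla c_j(0),r\rangle=0,\ j\in I\setminus N\}.$$

Suppose that $c_j(2z)\le0$ and that either $j\notin I$ or $\langle\nabla c_j(0),r\rangle=0$. Then convexity gives, for small $s$,

$$c_j(z+sr)\le\tfrac12c_j(2z)+\tfrac12c_j(2sr)\le Ms^2. \tag{7}$$

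**Lemma 3.1.** *Under* (H), *the following hold for every arc.*

(i) *$\omega(c_j)\ge1$ for $j\in I_+$.*

(ii) *$f_r\ge-Mt^{1/3}$ on $\Delta_t$ for each $r\in T$.*

(iii) *$\omega(f_r)\ge2/(d+2)$ for each $r\in L$.*

*Proof.* (i) For $z\in\Delta_t$, convexity of the constraints gives

$$t\ge\langle f(0),z\rangle=-\sum_{j\in I_+}\lambda_j\langle\nabla c_j(0),z\rangle\ge\sum_{j\in I_+}\lambda_j|c_j(z)|.$$

Apply Lemma 2.2(ii).

(ii) Let $z\in\Delta_t$, $\delta=t^{1/3}$ and $y=(1-\delta)z+\delta^2r$. For every $j$ we have $c_j(y)\le\delta\,c_j(\delta r)\le M\delta^3$. Since $(1-\delta)z\in\Delta_t$, inequalities (2), (4) and (6) give $-\delta^2f_r(y)\le t+M\delta^3$. As $\|y-z\|\le M\delta$, it follows that $f_r(z)\ge-M\delta$.

(iii) Fix $\sigma$ in the interior of $\frac12\Sigma$ with $\hat c_j(\sigma)\ne0$ for all $j\in N$. Such points form a nonempty open set, and $\hat c_j(\sigma)<0$ because $\Delta_t\subset C$. Put $z=z_t(\sigma)$ and $s=\pm t^{d/(d+2)}$, so that $s^2\le t$. For $j\in N$,

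$$c_j(z+sr)=t^{\omega(c_j)}\big(\hat c_j(\sigma)+o(1)\big)<0.$$

For all other $j$, inequality (7) applies. Hence (2) and (6) give $-sf_r(z)\le Mt$ for both signs of $s$. Thus $f_r(z)=O(t^{2/(d+2)})$, and Lemma 2.2(ii) applies. $\square$

Let $G$ be a finite set generating the cone $T$, and put

$$\mathcal P=\{-c_1,\dots,-c_p\}\cup\{f_r:r\in G\}.$$

Each member of $\mathcal P$ has degree at most $d$ and is at least $-Mt^{1/3}$ on $\Delta_t$. For $\tau\le1/(d+2)$,

$$a\in A_\tau\ \text{ and }\ P(a)\ge0\ \ \forall P\in\mathcal P\quad\Longrightarrow\quad a\in S. \tag{8}$$

Indeed, such a point lies in $C$, and Proposition 2.4(i) gives $\langle f(a),y-a\rangle=\langle f(a),y\rangle\ge0$ for $y\in C\subset T$.

The main step is to find a scale at which every member of $\mathcal P$ either vanishes identically or has small weight. Only $m+1$ scales need to be tried.

**Lemma 3.2.** *Assume* (H) *and fix an arc. Let $0<\tau_0<\dots<\tau_m=1/(d+2)$ satisfy $d\tau_{i-1}\le\tau_i$, and put $\tau_{-1}=0$. Then there is $i\in\{0,\dots,m\}$ such that each $P\in\mathcal P$ has at least one of the following properties:*

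- (A) *$P(0)>0$;*
- (B) *$P$ vanishes on $A_{\tau_i}$;*
- (C) *$\omega(P)<d\tau_{i-1}$.*

*Proof.* Let $E=\{r:\langle\nabla c_j(0),r\rangle=0,\ j\in I_+\}$. The polynomials $-c_j$ with $j\notin I$ have property (A). So do the $f_r$ with $r\in G\setminus E$, by the multiplier equation. The $-c_j$ with $j\in I_+$ have property (B) for every $i$, by Lemmas 3.1(i) and 2.2(iii). The remaining members of $\mathcal P$ belong to

$$\mathcal P_0=\{-c_j:j\in I_0\}\cup\{f_r:r\in E\}.$$

Consider the $m$ disjoint intervals $[d\tau_{i-1},d\tau_i)$, $0\le i<m$. If one of them contains no weight of a member of $\mathcal P_0$, its index works by Lemma 2.2(iii).

Otherwise the members of $\mathcal P_0$ have at least $m$ distinct weights below $\beta=d\tau_{m-1}$. Note that $\beta\le1/(d+2)$. Put

$$N'=\{j\in I_0:\omega(c_j)<\beta\},\qquad L'=\{r\in E:\omega(f_r)\ge\beta\}.$$

Then $N'\subset N$, and $L'$ is a subspace that contains $L$ by Lemma 3.1(iii). Vectors $r\in E$ with distinct weights $\omega(f_r)<\beta$ are linearly independent modulo $L'$. Also, $L$ is cut out of $E$ by $m-|N|$ equations. Therefore

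$$m\le|N'|+\dim(E/L')\le|N|+\dim(E/L)\le m.$$

It follows that $N'=N$ and $L'=L$.

We show that $i=m$ works. Write $A=A_{\tau_m}$. The $-c_j$ with $j\in N$ and the $f_r$ with $r\in E\setminus L$ have property (C). For $j\in I\setminus N$ we have $\omega(c_j)\ge d\tau_m$, so $c_j$ vanishes on $A$. It remains to prove that $f_r$ vanishes on $A$ for $r\in L$.

The constraints with $j\in N$ or $j\notin I$ have weight less than $\tau_m$. By Lemma 2.3, with a small $\rho$, they are all negative on a nonempty relatively open subset $U$ of $A$. For $a\in U$, inequality (7) applies to the other constraints, since $c_j(2a)=0$. Thus $\operatorname{dist}(a+sr,C)=O(s^2)$.

Finally, $1-d\tau_m=2\tau_m$, so Proposition 2.4(i) supplies the hypothesis of Proposition 2.4(ii). Hence $f_r$ vanishes on $U$, and therefore on $A$. $\square$

**Theorem 3.3.** *Assume* (H), *and let $\bar x$ be a Minty solution at which $m$ active constraints have zero multiplier.*

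(a) *The error bound* (1) *holds on every bounded subset of $C$ with*

$$\frac1\gamma=(d+2)\sum_{i=1}^{m+1}d^i .$$

(b) *It holds on a neighbourhood of $\bar x$ in $C$ with*

$$\frac1\gamma=(d+2)\Big(d^m+\sum_{i=1}^md^i\Big).$$

(c) *If $\bar x$ is isolated in $S$, then there is $\kappa>0$ such that*

$$\|x-\bar x\|\le\kappa\Big(g_D(x)^{\frac1{(d+2)d^m}}+g_D(x)\Big),\qquad\forall x\in C.$$

*Proof.* We use Lemma 2.1. In parts (b) and (c) the arc tends to $0$.

(a) Put $\tau_0=d\gamma$ and $\tau_i=d(\tau_{i-1}+\gamma)$ for $1\le i\le m$. Then $\tau_m=1/(d+2)$. Let $i$ be given by Lemma 3.2. Polynomials with property (A) have weight zero, so every $P\in\mathcal P$ with property (A) or (C) satisfies $\omega(P)+d\gamma\le\tau_i$.

Lemma 2.3 with $\rho=\gamma$ gives points $a_t\in A_{\tau_i}$, within $O(t^\gamma)$ of $x(t)$, at which all these polynomials are positive. The other members of $\mathcal P$ vanish at $a_t$. By (8), $a_t\in S$.

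(b) Use the same recursion with $\tau_0=\gamma$. Again $\tau_m=1/(d+2)$. Apply Lemma 2.3, with $\rho=\gamma$, only to the polynomials with property (C). Since $a_t\to0$, those with property (A) are also positive at $a_t$. Hence $a_t\in S$.

(c) The Minty solutions form a convex subset of $S$, so $0$ is the only one and we may take $Z=\{0\}$. Put $\gamma=1/((d+2)d^m)$ and $\tau_i=d^i\gamma$ for $0\le i\le m$, and let $i$ be given by Lemma 3.2.

Suppose that $\alpha_1<\gamma$. Choose a linear form $\phi$ with $\phi(b_1)=1$ and $\phi(b_l)=0$ for $l>1$. It is nonnegative on $\Delta_t$ and has weight $\alpha_1<\tau_i$. The polynomials with property (C) also have weight less than $\tau_i$. Apply Lemma 2.3, with a small $\rho$, to these polynomials together with $\phi$. As in (b), we obtain solutions $a_t\to0$. They are nonzero because $\phi(a_t)>0$, which contradicts isolation.

Thus $\alpha_1\ge\gamma$ for every arc tending to $0$. Lemma 2.1 gives $\|x\|\le\kappa g_D(x)^\gamma$ for $x\in C$ with $\|x\|\le\varepsilon$. If $\|x\|>\varepsilon$, convexity gives

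$$(\varepsilon/\kappa)^{1/\gamma}\le g_D\Big(\frac{\varepsilon x}{\|x\|}\Big)\le\frac\varepsilon{\|x\|}\,g_D(x),$$

which yields the linear term. $\square$

Under strict complementarity we can determine the local exponent for every degree, whether or not the solution is isolated. The argument also covers the cone $\mathbb S^\ell_+$ of positive semidefinite matrices.

**Theorem 3.4.** *Let $f$ be a polynomial map of degree at most $d$, where $d\ge2$, and let $\bar x$ be a Minty solution. Suppose that either*

(i) (H) *holds and $m=0$, or*

(ii) *$C=\mathbb S^\ell_+$ in the space of symmetric matrices, and $\bar x+f(\bar x)$ is positive definite.*

*Then* (1) *holds near $\bar x$ with $\gamma=1/d^+$, where $d^+$ is the least even integer greater than $d$.*

*Proof.* Let $K$ be the normal cone to $C$ at $\bar x$. Translate $\bar x$ to $0$, fix an arc tending to $0$, and put $A=A_\gamma$. We first verify that $-f(0)$ lies in the relative interior of $K$, and that $0$ has a neighbourhood $U\subset C$ in $A$ with

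$$\operatorname{dist}(a+sr,C)=O(s^2),\qquad\forall a\in U,\ r\in K^\perp. \tag{9}$$

In case (i), $-f(0)$ is a combination of all the generators $\nabla c_j(0)$, $j\in I$, of $K$ with positive coefficients. The active constraints vanish on $A$ by Lemmas 3.1(i) and 2.2(iii). Then (9) follows from (6) and (7).

In case (ii), choose an orthonormal basis in which, before translation, $\bar x=\operatorname{diag}(X,0)$ and $f(\bar x)=\operatorname{diag}(0,Y)$ with $X,Y\succ0$. Then $K=\{-\operatorname{diag}(0,W):W\succeq0\}$, which gives the relative interior property. The space $K^\perp$ consists of the matrices with zero $(2,2)$ block.

From $\langle f(0),x(t)\rangle\le t$, the $(2,2)$ block of $x(t)$ is $O(t)$. By semidefiniteness its off-diagonal block is $O(t^{1/2})$. By (3), the elements of $A$ are supported in the $(1,1)$ block. For small $a\in A$, a Schur complement shows that

$$\operatorname{diag}(X,0)+a+sr+Ms^2\,\mathrm{Id}\succeq0$$

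for a suitable $M$ and small $s$. This proves (9).

We claim that $f_{b_i}$ vanishes on $A$ whenever $\alpha_i<2\gamma$. Otherwise take the least index $i$ for which this fails. Proposition 2.4(i) gives $\langle f(a),a\rangle=0$ on $A$. Hence, for $a\in U$,

$$t\ge\langle f(a),x(t)-a\rangle=t^{\alpha_i}\big(f_{b_i}(a)+o(1)\big).$$

Since $\alpha_i<1$, we get $f_{b_i}\le0$ on $U$. The lowest nonzero homogeneous part of $f_{b_i}|_A$ is therefore nonpositive. Its degree is even, and thus at most $d^+-2$. It follows that

$$\omega(f_{b_i})\le(d^+-2)\gamma=1-2\gamma<1-\alpha_i,$$

contrary to Proposition 2.4(i). This proves the claim.

By (9) and Proposition 2.4(ii), $f(a)\in\operatorname{span}K$ for $a\in U$. Continuity gives $-f(a)\in K$ for small $a\in A$. Together with $\langle f(a),a\rangle=0$, this shows that all such points are solutions. Hence $\operatorname{dist}(x(t),S)=O(t^\gamma)$, and Lemma 2.1 completes the proof. $\square$

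**Example 3.5.** *Sharpness of the exponents.* Let $d\ge2$ be even and $m\ge0$. Take variables $u=(u_0,\dots,u_m)$, $w\in\mathbb R$ and $\mu\in\mathbb R^m$, and let $C=\{\mu\ge0\}$. Put

$$\Lambda(u,\mu)=\sum_{i=1}^m\mu_i(u_i^d-u_{i-1}),\qquad f^1=(\nabla_u\Lambda,\,0,\,-\nabla_\mu\Lambda).$$

Let $f=f^1+f^2$, where the only nonzero components of $f^2$ are

$$f^2_{u_0}=u_0^{d-1}w,\qquad f^2_w=u_0^{d-2}(w-u_0^2)+w^{d-1}.$$

This map has degree $d$. For $0\le s\le1$, let $x_s$ have coordinates $u_i=s^{1/d^i}$, $w=s^2$ and $\mu=0$.

Take $y=(u,w,\mu)\in C$. The function $\Lambda$ is linear in $\mu$ and convex in $u$, and it vanishes at the $u$-part of $x_s$. Hence $\langle f^1(y),x_s-y\rangle\le0$. Further,

$$\langle f^2(y),y-x_s\rangle=u_0^{d-2}\big(w^2-su_0w+s^2u_0^2-s^2w\big)+w^{d-1}(w-s^2).$$

The first bracket is at least $\frac12s^2(u_0^2-s^2)$, and the last term is at least $-s^{2d}$. Therefore

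$$g_D(x_s)\le\tfrac32s^{d+2}.$$

In particular the origin is a Minty solution. Since $f(0)=0$, all $m$ constraints are active there with zero multiplier.

Any solution $y$ satisfies $0=\langle f(y),y\rangle\ge w^d$, so $w=0$. The $w$-equation gives $u_0=0$. The inequalities $u_{i-1}-u_i^d\ge0$ then give $u=0$, and the $u$-equations give $\mu=0$. Thus $S=\{0\}$.

As $\|x_s\|\ge s^{1/d^m}$, no exponent larger than $1/((d+2)d^m)$ is possible. This proves the sharpness of Theorem 3.3(c), and of Theorem 3.4(i) for even $d$. For odd $d$, take $f(x)=x^d$ on $\mathbb R$, where $g_D$ is a positive multiple of $x^{d+1}$. $\square$

**Example 3.6.** *Other gap functions.* On $C=[-1,1]^n$ let

$$f(x)=\psi(x)\,x,\qquad\psi(x)=x_n^4+\sum_{i=1}^{n-1}(x_{i+1}-x_i^2)^2 .$$

The polynomial $\psi$ is a classical example of slow growth; compare [11]. It is positive away from $0$, so $f$ is pseudomonotone and the origin is the unique solution. Theorem 3.4 gives (1) near $0$ with $\gamma=1/6$, for every $n$.

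At $x=(s,s^2,s^4,\dots,s^{2^{n-1}})$, however, $\|x\|\ge s$ and $\|f(x)\|=O(s^{2^{n+1}+1})$. Both $\theta(x)$ and the natural residual $\|x-\operatorname{proj}_C(x-f(x))\|$ are $O(\|f(x)\|)$. Neither admits an exponent larger than $1/(2^{n+1}+1)$. The same is true of the regularized gap function, which is at most $\theta$. $\square$

**Example 3.7.** *The set $S$ cannot be replaced by the set of Minty solutions.* We adapt Sturm's example [20]. Let $B(u)=B_0+\sum_{i=1}^\ell u_iB_i$ be block diagonal with blocks

$$\begin{pmatrix}1&u_i\\u_i&u_{i+1}\end{pmatrix},\qquad i=1,\dots,\ell,\qquad u_{\ell+1}=0.$$

On $C=[-1,1]^\ell\times[-1,1]^{2\ell}$ consider the quadratic map

$$f(u,w)=\big(-\langle B_1w,w\rangle,\dots,-\langle B_\ell w,w\rangle,\ B(u)w\big).$$

Then

$$\langle f(u,w),(u-a,w-b)\rangle=\langle B(a)w,w\rangle-\langle B(u)b,w\rangle .$$

So $(a,b)$ is a Minty solution exactly when $b=0$ and $B(a)\succeq0$, that is, only at the origin. Here $m=0$. Yet $g_D(a,0)=O(s^{2^\ell})$ for $a_i=s^{2^{i-1}}$. This agrees with Theorem 3.4, because all the points $(a,0)$ belong to $S$. $\square$

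**Remark 3.8.** If $f$ is pseudomonotone, any solution can serve as $\bar x$. If $f$ is monotone, then $g_D\le\theta$, so Theorems 3.3 and 3.4 hold for $\theta$ as well. If in addition $C$ is compact, the averaged iterates $x_k$ of the prox-method satisfy $g_D(x_k)=O(1/k)$ [18]. Under (H) we obtain $\operatorname{dist}(x_k,S)=O(k^{-\gamma})$, with $\gamma$ as in Theorem 3.3(a). $\square$

## 4. Error bounds in nonconvex optimization

Now let $f=\nabla h$, so that $S$ is the set of stationary points of $h$ on $C$. Crespi, Ginchev and Rocca [6] showed that the Minty solutions are exactly the points from which $h$ is nondecreasing along rays in $C$. Functions having such a point are also called star quasiconvex [10]. The class contains quasiconvex functions that attain their minimum and, when $0\in C$, all nonnegative forms.

For polynomials, a small dual gap certifies nearness to the global minimum, both in value and in position. The first estimate needs no Minty solution. Positive quadrature rules were used for a related purpose, for convex polynomials, in [1].

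**Proposition 4.1.** *Let $h$ be a polynomial of degree at most $2\ell$ and let $C$ be convex. Then*

$$h(x)-\inf_Ch\le2\Big(1+\frac12+\dots+\frac1\ell\Big)g_D(x),\qquad\forall x\in C,$$

*and the constant is best possible.*

*Proof.* For $y\in C$ put $\varphi(s)=\langle\nabla h(x+s(y-x)),x-y\rangle$. This polynomial has degree at most $2\ell-1$, and $s\varphi(s)\le g_D(x)$ on $[0,1]$. Let $s_i$ and $w_i>0$ be the nodes and weights of the $\ell$-point Gauss rule on $[0,1]$. Then

$$h(x)-h(y)=\int_0^1\varphi(s)\,ds=\sum_iw_i\varphi(s_i)\le g_D(x)\sum_i\frac{w_i}{s_i}.$$

The nodes are the zeros of the shifted Legendre polynomial $P$ of degree $\ell$, normalized by $P(0)=1$. Exactness of the rule and a classical Legendre integral give

$$\sum_i\frac{w_i}{s_i}=\int_0^1\frac{1-P(s)}s\,ds=2\sum_{i=1}^\ell\frac1i .$$

For sharpness take $C=[0,1]$ and $h'(s)=(P(s)^2-1)/s$. Then $g_D(0)=1$ and $h(0)-h(1)=\sum_iw_i/s_i$. $\square$

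For gradient maps on polyhedra, the dependence on $m$ disappears.

**Theorem 4.2.** *Let $h$ be a polynomial of degree $q\ge2$ and let $C$ be a polyhedron. If $VI(\nabla h,C)$ has a Minty solution, then there is $\kappa>0$ such that*

$$\operatorname{dist}\big(x,\operatorname*{argmin}_Ch\big)\le\kappa\big(g_D(x)^{1/q}+g_D(x)\big),\qquad\forall x\in C.$$

*The exponent $1/q$ is best possible.*

*Proof.* We use Hoffman's lemma [9]: the distance to a nonempty polyhedron is at most a constant times the violation of its constraints, with a constant independent of their right-hand sides. We may assume that $C$ has nonempty interior, that $0$ is a Minty solution, and that $h(0)=0$. By Proposition 4.1, the set $Z=\operatorname{argmin}_Ch$ contains all Minty solutions.

For any arc, (4) and Proposition 4.1 give $0\le h\le Mt$ on $\Delta_t$. By Lemma 2.2, $h$ vanishes on $A=A_{1/q}$. Thus $A\cap C\subset Z$, and Hoffman's lemma gives

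$$\operatorname{dist}(x(t),Z)\le M\operatorname{dist}(x(t),A)=O(t^{1/q}).$$

Lemma 2.1 proves the bound on bounded sets.

To remove boundedness, put $W=\{v:\langle\nabla h,v\rangle\equiv0\}$, and suppose first that $W=\{0\}$. Any recession direction $v$ of the closed convex set $\{x\in C:g_D(x)\le1\}$ satisfies $\langle\nabla h(y),v\rangle\le0$ on $C$. For $y\in C$, the polynomial $s\mapsto h(y+sv)$ is then nonincreasing and bounded below on $[0,\infty)$, hence constant. So $v\in W$, and the level set is bounded. By convexity, $\|x\|\le Mg_D(x)$ whenever $x\in C$ and $g_D(x)\ge1$. The global bound follows.

In general, let $\Pi$ be the orthogonal projection onto $W^\perp$. Both $h$ and $g_D$ are invariant under translations in $W$, and the preceding case applies to $h|_{W^\perp}$ on the polyhedron $\Pi C$. Given $x\in C$, let $z'$ be a minimizer over $\Pi C$ nearest to $\Pi x$. Hoffman's lemma gives $z\in C$ with $\Pi z=z'$ and $\|z-x\|\le M\|z'-\Pi x\|$. Since $z\in Z$, the bound follows.

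Finally, for $h(x)=x^q$ on $[0,1]$ we have $g_D(x)=(1-1/q)^{q-1}x^q$, which proves sharpness. $\square$

**Example 4.3.** The optimality gap itself does not satisfy such a bound. On $\mathbb R^{n+1}$ let

$$h(x)=x_n^4+\sum_{i=1}^{n-1}(x_0x_{i+1}-x_i^2)^2.$$

By Euler's identity the origin is a Minty solution, so Theorem 4.2 gives the exponent $1/4$ for $g_D$. The minimizers form the $x_0$-axis. The point $(1,s,s^2,\dots,s^{2^{n-1}})$ is at distance at least $s$ from this axis, while $h=s^{2^{n+1}}$ there. Hence the exponent for $h-\min h$ is at most $2^{-(n+1)}$. $\square$

## 5. A final remark

Under (H), and given a Minty solution, the exponent of the dual gap function can deteriorate only through the degree and the failure of strict complementarity. Example 3.5 shows that both effects occur. For even $d$ it also shows that the exponent in Theorem 3.3(b) is within a factor of three of the best one.

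We have not determined the exact exponent for $m\ge1$ when the solution is not isolated or $d$ is odd, nor whether the extra factor of order $d$ in Theorem 3.3(a) is needed. It would also be interesting to know whether, over $\mathbb S^\ell_+$, there is always an exponent depending only on $d$ and the corank of $\bar x+f(\bar x)$. Theorem 3.4 settles the case of corank zero near $\bar x$.
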